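# Key Columns and the Diameter of Polytopes with Bounded Subdeterminants or Block Angular Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a bounded linear program in standard form with $n$ variables. Let $\rho$ bound the ratio between any two positive values taken by one variable at extreme points. We show that any two extreme points are joined by a path of $n^{O(\log(2+\log\rho/\log n))}$ edges. The exponent thus grows like $\log\log\rho$, whereas earlier bounds in terms of $\rho$ are at least linear in $\rho$. The same bound holds for integer data with $\rho$ replaced by the largest subdeterminant, right-hand side included. For bounded block angular programs with $m_0$ linking rows, bounded integral blocks, and polynomially bounded integer linking data and block vertices, the diameter is $n^{O(\log(m_0+1))}$. If the blocks are nondegenerate, the linking data may be arbitrary real numbers. The paths need not be monotone in the objective.

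## I. Introduction

Basis factorization reduces the linking part of a block angular basis to a working basis whose order is $m_0$, the number of linking rows. Birge [1] showed that a variant of Dantzig-Wolfe decomposition [7], organized around one key column in each block, follows the same path as the factorized simplex method. That result does not bound the length of a path. It is natural to ask whether a small working basis also guarantees that a short path exists.

Published bounds on the diameter of a polytope are mainly of two kinds. The first kind ignores the data. Kalai and Kleitman [11] proved the bound $n^{\log d+2}$ for dimension $d$ and $n$ facets. It has been refined by Todd [17] and recently by Liu, Ge and Ye [15], with an exponent still of order $\log d$.

The second kind is polynomial in the magnitude of the data. Kleinschmidt and Onn [14] use the size of integer extreme points, and Kitahara and Mizuno [12] use the ratio of the largest to the smallest positive basic value. Bonifas et al. [3] and Dadush and Hähnle [5], extending Dyer and Frieze [9], use the largest subdeterminant. A working basis can have a determinant exponential in $m_0$, so these results give exponential estimates for block angular programs.

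For a single linking row, Borgwardt, Grewe and Lee [4] bound the diameter of two linked blocks, and Holzhauser, Krumke and Thielen [10] give a pseudo-polynomial network simplex method. Natura [16] has proved a strongly polynomial bound for circuit walks, which may leave the edges of the polytope.

In this paper, we obtain a bound of the Kalai-Kleitman form in which the dimension is replaced by the number of digits in the basic solutions. All logarithms are to base 2. For $n\ge2$ and $t\ge 0$, put

$$\Lambda(t)=n^{\log(2+t/\log n)}=\left(2+\frac{t}{\log n}\right)^{\log n}.$$

We prove three results for bounded feasible regions.

1. With $\rho$ as in the abstract, the diameter is at most $\Lambda(\log\rho)^{O(1)}$. No structure is assumed. For integer data whose subdeterminants, right-hand side included, are at most $n^a$, the exponent of $n$ is therefore $O(\log(a+2))$ instead of $O(a+1)$. Quasi-polynomial subdeterminants give diameter $n^{O(\log\log n)}$.
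2. Suppose the blocks are integral polytopes, possibly degenerate, and that their extreme points and the linking data are integers bounded by a polynomial in $n$. Then the diameter is $n^{O(\log(m_0+1))}$.
3. Suppose the blocks are nondegenerate polytopes with polynomially bounded ratios $\rho$. Then the diameter is at most $\Lambda(m_0)^{O(1)}$ for arbitrary real linking data. This is polynomial when $m_0=O(\log n)$.

The proof adds $O(\log n)$ artificial linking constraints, two at a time, and constructs a sequence of extreme points of the restricted problems. Key columns, as used by Dantzig and Van Slyke [6] and in [1], then convert the sequence into a path in the original program.

Two further ideas are borrowed. Working from both ends, with a recursion on a constant fraction of the constraints, comes from [11]. Using a strictly concave function to find caps of small diameter is familiar from the theory of dentable sets [8]. The new step is a weighting of the variables under which the number of iterations at each level of the recursion does not depend on the dimension.

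Section II describes the construction, and Section III proves the bounds.

## II. Problem Definition

Let $P$ be the set of solutions $z=(x,y^1,\dots,y^k)\in R^n$ of

$$Ax+\sum_{i=1}^k T^iy^i=b,\qquad W^iy^i=h^i\quad(i=1,\dots,k),\qquad z\ge0. \tag{1}$$

Here $A$ has $m_0\ge1$ rows, $W^i$ has $m_i$ rows, and $n\ge 2$. Block $i$ is the set $Y^i=\{y^i\ge0: W^iy^i=h^i\}$. The case $k=0$ is a general program in standard form. We assume throughout that $P$ is nonempty and bounded.

The diameter, $\operatorname{diam}P$, is the largest number of edges needed to join two extreme points. Degenerate pivots are not counted.

For each variable that is not identically zero, divide its largest value at an extreme point by its smallest positive value at an extreme point. Let $\rho(P)$ be the largest of these ratios, or 1 if there are none. It is unchanged by scaling the variables. The ratios $\rho(Y^i)$ are defined in the same way.

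The construction is carried out on an arbitrary polytope $Q\subset[1,\infty)^n$, which will later be a scaled translate of $P$. Fix

$$0<\alpha\le\tfrac12,\qquad \varepsilon=10^{-3},\qquad\theta=10^{-5}.$$

For positive numbers $a$ and $c$, define

$$D(a\mid c)=c^{\alpha-1}(\sqrt a-\sqrt c)^2,\qquad 
\beta(a\mid c)=\frac{c^\alpha}{\alpha}+c^{\alpha-1}(a-c)-\frac{a^\alpha}{\alpha}.$$

Both functions are nonnegative, convex in $a$, and homogeneous of degree $\alpha$ in $(a,c)$.

A *restricted problem of order $q$* is a triple $(K,u,v)$, where $K$ is the intersection of $Q$ with at most $q$ linear inequalities and $u,v$ are extreme points of $K$. It has *weight* $R>0$ if there are a set $S\subseteq\{1,\dots,n\}$ and numbers $\tau_j\ge1$, $j\in S$, such that

$$\sum_{j\notin S}\left(\frac{u_j+v_j}{2}\right)^{\alpha}\le R \tag{2}$$

and

$$\sum_{j\in S}D(z_j\mid\tau_j)\le\varepsilon R\quad\text{for all } z\in K. \tag{3}$$

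By (3), the variables in $S$ stay close to their reference values $\tau_j$ in an aggregate sense. An individual variable in $S$ may still move far, and may then be removed from $S$ at the next level.

Progress is measured by the concave function

$$\Psi(z)=\sum_{j\notin S}\frac{z_j^\alpha}{\alpha}-\sum_{j\in S}\beta(z_j\mid\tau_j). \tag{4}$$

It differs from $\sum_{j=1}^n z_j^\alpha/\alpha$ by an affine function.

The following procedure joins $u$ to $v$ by a sequence of points of $Q$. A pair of consecutive points is called a *link*.

#### Nested Restriction Strategy (NRS)

The input is $(K,u,v)$ together with $S$, $\tau$ and $R$ satisfying (2) and (3).

1. If $R<1$, return the single link from $u$ to $v$.

2. Let $s=(u+v)/2$ and $g=\nabla\Psi(s)$. Interchange $u$ and $v$ if necessary so that $gu\le gv$. Choose a linear function $pz$ whose unique minimizer on $K$ is $v$. For $t\ge0$, define
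$$K_t=\{z\in K:\ gz\le gv,\ pz\le pv+t\},\qquad 
N(z)=\sum_{j=1}^nD\left(\frac{u_j+z_j}{2}\,\Big|\,s_j\right).$$

3. If $N\le\theta R$ on every $K_t$, choose $t$ with $u\in K_t$, put $w=u$, and call the iteration *final*. Otherwise, choose $t$ so that the maximum of $N$ on $K_t$ equals $\theta R$. Let $w$ be an extreme point of $K_t$ attaining this maximum.

4. Join $v$ to $w$ by applying NRS to $(K_t,v,w)$ with
$$S'=\{j: 3v_j\ge u_j\},\qquad \tau'_j=v_j,\qquad R'=\tfrac34R.$$
If the iteration is final, stop.

5. Let $F$ be the smallest face of $K$ containing $w$. Choose an extreme point $v^+$ of $F$ that minimizes $\Psi((u+z)/2)$ over $z\in F$. Add the link from $w$ to $v^+$, replace $v$ by $v^+$, and return to Step 2.

Within one call, $K$, $S$, $\tau$ and $R$ do not change. In particular, the two inequalities introduced in Step 2 are discarded after Step 4. Each iteration extends a sequence growing from one of the original endpoints, and the two sequences meet in the final iteration.

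## III. Main Results

We begin with two standard facts about faces.

**Lemma 1.**

(a) If $K$ is obtained from a polytope $Q$ by adding $q$ inequalities, every $d$-dimensional face of $K$ lies in a face of $Q$ of dimension at most $d+q$.

(b) A polytope of dimension at most $d$ with at most $n$ facets has diameter at most $\Lambda(d)^6$.

*Proof:* (a) Let $z$ be in the relative interior of a face $F$ of $K$, and let $G$ be the smallest face of $Q$ containing $z$. Then $F\subseteq G$. The directions in $G$ that leave all $q$ added constraint functions unchanged form a space of dimension at least $\dim G-q$. The point $z$ can move both ways along each of them within $K$. Hence $\dim F\ge\dim G-q$.

(b) Let $\delta(d,n)$ be the largest diameter of a pointed $d$-dimensional polyhedron with $n$ facets. The Kalai-Kleitman inequality [11], as stated in [15, Lemma 3], is

$$\delta(d,n)\le\delta(d-1,n-1)+2\delta(d,\lfloor n/2\rfloor)+2,\qquad 2\le d\le\lfloor n/2\rfloor.$$

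When $n<2d$, any two extreme points share a facet. When $d=1$, the diameter is at most 1.

Let $f(d,l)$ be one more than the largest diameter in dimension at most $d$ with at most $2^l$ facets. These facts give

$$f(0,l)=f(d,0)=1,\qquad f(d,l)\le f(d-1,l)+2f(d,l-1).$$

By induction, $f(d,l)\le2^l\binom{d+l}{l}$, which is at most $(2e(1+d/l))^l$ for $l\ge1$. Take $l=\lceil\log n\rceil\le2\log n$, and use $2e(1+r)\le(2+r)^3$ for $r\ge0$. ■

The next lemma collects the scalar inequalities that we need. Part (a) is a known refinement of Young's inequality (see Kittaneh and Manasrah [13] for the lower bound).

**Lemma 2.** Let $u,v,z,\tau$ be positive numbers. Put $s=(u+v)/2$ and $E=D(u\mid\tau)+D(v\mid\tau)$.

(a) $D(z\mid\tau)\le\beta(z\mid\tau)\le D(z\mid\tau)/\alpha$.

(b) $|s^{\alpha-1}-\tau^{\alpha-1}|\,|u-v|\le12E$.

(c) If $3v<u$, then $s^\alpha\le25E$.

(d) If $3v<u$, then $\left(\frac{v+z}{2}\right)^\alpha\le s^\alpha+5D\left(\frac{u+z}2\mid s\right)$.

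(e) If $3v\ge u$, then $D(z\mid v)\le64D\left(\frac{u+z}2\mid s\right)$.

*Proof:* By homogeneity, we may take $\tau=1$ in (a), (b) and (c).

(a) Since $\alpha\le1/2$,

$$\frac{z^\alpha-1}{\alpha}=\int_1^zt^{\alpha-1}dt\le\int_1^zt^{-1/2}dt=2(\sqrt z-1).$$

This holds on both sides of $z=1$, and it gives $\beta(z\mid1)\ge(\sqrt z-1)^2$.

For the upper bound, add the nonnegative quantity $(1-\alpha)z+\alpha-z^{1-\alpha}$ to $\alpha\beta(z\mid1)=\alpha z+1-\alpha-z^\alpha$. The sum is $z+1-z^\alpha-z^{1-\alpha}$, which is at most $z+1-2\sqrt z$.

(b) Let $X=\max\{|\sqrt u-1|,|\sqrt v-1|\}$. Then

$$X^2\le E,\qquad|\sqrt s-1|\le X,\qquad|u-v|\le2X(\sqrt u+\sqrt v)\le4X\sqrt s. \tag{5}$$

Also $|s^{\alpha-1}-1|\le|s-1|/s$. If $s\ge1/4$, then $|s-1|\le X(\sqrt s+1)\le3X\sqrt s$, and the product in (b) is at most $12X^2$. If $s<1/4$, then $X>1/2$, and the product is at most $|u-v|/s\le2\le8X^2$.

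(c) The condition $3v<u$ is equivalent to $u-v>s$. By (5), $1-X\le\sqrt s<4X$. Thus $X>1/5$, and $s^\alpha\le\max\{1,s\}\le25X^2$.

(d) Normalize $s=1$, and put $r=(u+z)/2$. Since $u-v>1$, we have $(v+z)/2<r-1/2$. If $r\le3/2$, the left side of (d) is at most 1. Otherwise $\sqrt r-1>1/5$, and the left side is at most $\sqrt r\le1+5(\sqrt r-1)^2$.

(e) Here $s\le2v$, so $v^{\alpha-1}\le2s^{\alpha-1}$. With $r=(u+z)/2$,

$$\sqrt r+\sqrt s\le\sqrt{3v/2}+\sqrt{z/2}+\sqrt{2v}\le\sqrt8\,(\sqrt z+\sqrt v).$$

Since $r-s=(z-v)/2$, it follows that $(\sqrt r-\sqrt s)^2\ge(\sqrt z-\sqrt v)^2/32$. The two estimates give (e). ■

We now analyze one iteration. The choice $gu\le gv$ in Step 2 serves two purposes. It keeps $u$ in the halfspace $gz\le gv$, and it forces about a third of the weight into the new set $S'$.

**Lemma 3.** Suppose that, at the start of Step 2, $u$ and $v$ are extreme points of $K$, condition (3) holds, and

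$$\sum_{j\notin S}s_j^\alpha\le(1+\varepsilon)R. \tag{6}$$

Then Step 3 can be carried out, and $(K_t,v,w)$ is a restricted problem satisfying (2) and (3) with $S',\tau',R'$. If the iteration is not final, then

$$\Psi\left(\frac{u+v^+}{2}\right)\le\Psi(s)-\theta R. \tag{7}$$

*Proof:* Let $\nu(t)$ be the maximum of $N$ on $K_t$. It is nondecreasing, and $\nu(0)=0$ because $K_0=\{v\}$. It is continuous from the right by compactness. It is continuous from the left because

$$v+(t'/t)(K_t-v)\subseteq K_{t'}\qquad\text{for }0\le t'<t.$$

Hence, if $\nu$ ever exceeds $\theta R$, it takes the value $\theta R$. Since $N$ is convex, this maximum is attained at an extreme point $w$ of $K_t$. If $\nu$ never exceeds $\theta R$, then $gu\le gv$ ensures that $u\in K_t$ for large $t$.

An extreme point of $K$ that lies in $K_t$ is extreme in $K_t$. In both cases, therefore, $v$ and $w$ are extreme points of $K_t$, and

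$$N(z)\le\theta R\quad\text{for all }z\in K_t. \tag{8}$$

We first check (3) for the new problem. We have $\tau'_j=v_j\ge1$. By Lemma 2(e) and (8), every $z\in K_t$ satisfies

$$\sum_{j\in S'}D(z_j\mid v_j)\le64\,\theta R\le\varepsilon R'.$$

To check (2), let $J=\{j:3v_j<u_j\}$ be the complement of $S'$. Lemma 2(c), with (3) applied at $u$ and at $v$, gives

$$\sum_{j\in J\cap S}s_j^\alpha\le50\,\varepsilon R. \tag{9}$$

Put

$$R_1=\sum_{j\in J\setminus S}s_j^\alpha,\qquad R_2=\sum_{j\notin J\cup S}s_j^\alpha.$$

From (4), $g_j=s_j^{\alpha-1}$ for $j\notin S$, and $g_j=s_j^{\alpha-1}-\tau_j^{\alpha-1}$ for $j\in S$. We have $v_j-u_j<-s_j$ on $J$, and $v_j-u_j\le2s_j$ for every $j$. Applying Lemma 2(b) and (3) to the indices in $S$, we obtain

$$0\le g(v-u)\le-R_1+2R_2+24\,\varepsilon R.$$

By (6), $R_1+R_2\le(1+\varepsilon)R$. Hence $R_1\le(2/3+9\varepsilon)R$. Combining this with (9), Lemma 2(d) and (8) yields

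$$\sum_{j\in J}\left(\frac{v_j+w_j}2\right)^\alpha\le\left(\frac23+59\varepsilon+5\theta\right)R<\frac34R.$$

This is (2) for the new problem.

Finally, suppose that the iteration is not final. Since $\Psi$ differs from $\sum_jz_j^\alpha/\alpha$ by an affine function,

$$\Psi\left(\frac{u+w}2\right)=\Psi(s)+\frac12g(w-v)-\sum_{j=1}^n\beta\left(\frac{u_j+w_j}2\,\Big|\,s_j\right).$$

The middle term is nonpositive because $w\in K_t$. By Lemma 2(a), the last sum is at least $N(w)=\theta R$. A concave function attains its minimum over $F$ at an extreme point, so Step 5 is well defined and does not increase $\Psi$. This proves (7). ■

Call a sequence of points of $Q$ a *$d$-chain* if each point lies in a face of $Q$ of dimension at most $d$, and each link $(z,z')$ is of one of two types:

- a *face link*, for which $z$ and $z'$ lie in a common face of dimension at most $d$;
- a *short link*, for which $1/2\le z_j/z'_j\le2$ for every $j$.

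**Lemma 4.** Let $\Gamma=3\cdot10^5/\alpha$, and let $l\ge 0$ be an integer. On a restricted problem of order $q$ and weight $R<(4/3)^l$, NRS returns a $(q+2l)$-chain from $u$ to $v$ with at most $\Gamma^l$ links.

*Proof:* Suppose first that $R<1$, which includes the case $l=0$. Every term in (2) is at least 1, so $S$ contains all indices. Since $\tau_j\ge1$, condition (3) gives

$$\left|\sqrt{z_j/\tau_j}-1\right|\le\sqrt\varepsilon\quad\text{for all }z\in K\text{ and all }j.$$

The ratios $u_j/v_j$ and $v_j/u_j$ are therefore at most $\left((1+\sqrt\varepsilon)/(1-\sqrt\varepsilon)\right)^2<2$. By Lemma 1(a), $u$ and $v$ lie in faces of $Q$ of dimension at most $q$. Thus Step 1 returns the required chain.

Now let $R\ge1$, and proceed by induction on $l$. By (2), the initial midpoint satisfies $\Psi(s)\le R/\alpha$. By (3) and Lemma 2(a),

$$\alpha\Psi(z)\ge\sum_{j\notin S}z_j^\alpha-\varepsilon R\quad\text{for all }z\in K. \tag{10}$$

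As long as $\Psi(s)\le R/\alpha$, inequality (10) implies (6). Lemma 3 then applies, and a nonfinal iteration lowers $\Psi(s)$ by at least $\theta R$. Hence Lemma 3 applies at every iteration. Inequality (10) also gives $\Psi\ge-\varepsilon R/\alpha$ on $K$. The number of iterations, including the final one, is thus at most $1+(1+\varepsilon)/(\alpha\theta)$.

Each call in Step 4 has order $q+2$ and weight less than $(4/3)^{l-1}$. By induction, it returns a $(q+2l)$-chain with at most $\Gamma^{l-1}$ links.

In Step 5, Lemma 1(a) shows that $\dim F\le2$, and then that $F$ lies in a face of $Q$ of dimension at most $q+2$. The link added there is a face link. The total number of links is at most

$$\left(1+\frac{1+\varepsilon}{\alpha\theta}\right)(\Gamma^{l-1}+1)\le\frac{3}{\alpha\theta}\,\Gamma^{l-1}=\Gamma^l.\qquad■$$

We next choose $\alpha$ so that the recursion has depth $O(\log n)$, however large the range of the variables.

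**Lemma 5.** Let $\rho\ge1$, and suppose that $z_j\le2n\rho$ for all $z\in P$ and all $j$. Then any two extreme points of $P$ are joined by a sequence of points of $P$ with at most $\Lambda(\log\rho)^{120}$ links. Each point lies in a face of dimension at most $12\log n$. For each link $(z,z')$, either both points lie in one such face, or

$$z_j>1\ \Longrightarrow\ z_j'>0\qquad\text{for every }j. \tag{11}$$

*Proof:* Put $Q=P+(1,\dots,1)$ and $U=2n^2\rho$, so that $Q\subset[1,U]^n$. Take $\alpha=\log n/\log U$. Then

$$\alpha\le\tfrac12,\qquad U^\alpha=n,\qquad1/\alpha\le3+\log\rho/\log n.$$

With $K=Q$ and $S=\emptyset$, any two extreme points form a restricted problem of order 0 and weight $n^2$. The least integer $l$ with $n^2<(4/3)^l$ is at most $6\log n$. Moreover,

$$\Gamma\le3\cdot10^5\left(3+\frac{\log\rho}{\log n}\right)\le\left(2+\frac{\log\rho}{\log n}\right)^{20}.$$

Apply Lemma 4 and translate the chain back to $P$. A short link satisfies $z'_j+1\ge(z_j+1)/2$, which gives (11). ■

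It remains to replace the points of this sequence by extreme points. By Carathéodory's theorem, a point of a polytope of dimension at most $n$ is a convex combination of at most $n+1$ extreme points. Fix such a representation, and call an extreme point of largest coefficient the *key column* of the point. Its coefficient is at least $1/(n+1)$.

**Theorem 1.** Every nonempty bounded polyhedron $P$ in standard form with $n\ge2$ variables satisfies

$$\operatorname{diam}P\le\Lambda(\log\rho(P))^{144}=n^{144\log\left(2+\log\rho(P)/\log n\right)}.$$

*Proof:* Let $\rho=\rho(P)$. Scale the variables so that all positive components of extreme points lie in $[2n,2n\rho]$. Take the sequence given by Lemma 5, and replace each point $z$ by its key column $\hat z$. The first and last points are unchanged, and $\hat z$ belongs to every face that contains $z$.

Consider a link $(z,z')$. If both points lie in a face of dimension at most $12\log n$, so do their key columns. Otherwise (11) holds. Whenever $\hat z_j>0$, we have $z_j\ge2n/(n+1)>1$, and hence $z'_j>0$. The support of $\hat z$ is therefore contained in that of $z'$. This means that $\hat z$ lies in the smallest face containing $z'$, which also contains $\hat z'$.

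In either case, consecutive key columns lie in a common face of dimension at most $12\log n$. By Lemma 1(b), they are joined by at most $\Lambda(12\log n)^6\le n^{24}$ edges. Since $n\le\Lambda(\log\rho)$, the result follows. ■

**Corollary.** Let $\{\xi\in R^d:G\xi\le f\}$ be a nonempty polytope defined by $n\ge2$ inequalities with integer data. If every subdeterminant of $[G\;f]$ has absolute value at most $\Delta$, its diameter is at most $\Lambda(2\log\Delta)^{144}$.

*Proof:* The slack map $\xi\mapsto f-G\xi$ is an affine isomorphism onto a bounded polyhedron in standard form with $n$ variables. At an extreme point determined by a set $B$ of $d$ independent rows, the slack of row $j$ is

$$\det\begin{bmatrix}G_B&f_B\\G_j&f_j\end{bmatrix}\Big/\det G_B.$$

Every positive slack thus lies in $[1/\Delta,\Delta]$, and $\rho\le\Delta^2$. ■

For block angular programs with integral blocks, only the determinant of the working basis matters. No assumption on the entries or subdeterminants of the $W^i$ is needed.

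**Theorem 2.** In (1), let $P$ be bounded. Suppose that each $Y^i$ is a polytope whose extreme points have integer components at most $H$, where $H\ge1$. Suppose that $A$, the $T^i$ and $b$ have integer entries of absolute value at most $H$. Then

$$\operatorname{diam}P\le\Lambda\big(6m_0\log(nH)\big)^{144}.$$

In particular, $\operatorname{diam}P=n^{O(\log(m_0+1))}$ when $H$ is bounded by a fixed polynomial in $n$.

*Proof:* Let $y^{i,l}$ denote the extreme points of $Y^i$. The full master program has constraints

$$Ax+\sum_{i,l}(T^iy^{i,l})\lambda^{i,l}=b,\qquad\sum_l\lambda^{i,l}=1\quad(i=1,\dots,k),\qquad x,\lambda\ge0.$$

Its feasible region is a polytope that maps linearly onto $P$. Each extreme point $z$ of $P$ is therefore the image of an extreme point $(x,\lambda)$ of the master.

In each block, choose a column with positive weight, label it $y^{i,0}$, and eliminate its weight by means of the convexity row. This leaves

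$$Ax+\sum_i\sum_{l\ne0}T^i(y^{i,l}-y^{i,0})\lambda^{i,l}=b-\sum_iT^iy^{i,0}. \tag{12}$$

The master columns of the positive variables are linearly independent, so the columns of the positive variables in (12) are also independent. Their number $r$ is at most $\min\{m_0,n\}$, since they lie in the column space of $[A\;T^1\cdots T^k]$.

All entries of (12), including the right-hand side, are integers of absolute value at most $2nH^2$. Every $r\times r$ determinant formed from them has absolute value at most

$$r!\,(2nH^2)^r\le(2n^2H^2)^{m_0}=:V.$$

By Cramer's rule, all the variables in (12) are integer multiples of $1/\sigma$ for some integer $\sigma$ with $1\le\sigma\le V$, and $x_j\le V$ for every $j$. (If $r=0$, take $\sigma=1$.) The components of

$$y^i=y^{i,0}+\sum_{l\ne0}\lambda^{i,l}(y^{i,l}-y^{i,0})$$

are also multiples of $1/\sigma$, and they are at most $H\le V$.

Every positive component of $z$ thus lies in $[1/V,V]$. Hence $\log\rho(P)\le2\log V\le6m_0\log(nH)$, and Theorem 1 applies. ■

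When the blocks are nondegenerate, a key column can be chosen in each block separately, and the linking data drop out of the bound.

**Theorem 3.** In (1), let $P$ be bounded, and let $A$, the $T^i$ and $b$ be arbitrary real data. Suppose that each $Y^i$ is a polytope with $\rho(Y^i)\le\rho_0$, where $\rho_0\ge1$, and that every extreme point of $Y^i$ has exactly $m_i$ positive components. Then

$$\operatorname{diam}P\le\Lambda(\log\rho_0)^{120}\,\Lambda(m_0)^{30}.$$

This is polynomial in $n$ when $\rho_0=n^{O(1)}$ and $m_0=O(\log n)$.

*Proof:* Scale the block variables so that the positive components of the extreme points of each $Y^i$ lie in $[2n,2n\rho_0]$. Scale $x$ so that its components are at most 1 on $P$. Take the sequence given by Lemma 5 with $\rho=\rho_0$, and put $\bar m=m_1+\dots+m_k$.

The smallest face containing a point of $P$ has dimension equal to the size of the point's support minus the rank of the corresponding columns of (1). Every point of the sequence therefore has at most $\bar m+m_0+12\log n$ positive components.

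Consider a link $(z,z')$ satisfying (11). For each $i$, choose a key column in $Y^i$ for the block component $y^i$ of $z$. Let $B$ be the union of the supports of these key columns. By nondegeneracy, $|B|=\bar m$. The columns of (1) indexed by $B$ are independent, because their restrictions to the block rows are independent.

For $j\in B$, we have $z_j\ge2n/(n+1)>1$, so $z'_j>0$. Thus $B$ lies in the supports of both $z$ and $z'$. The union of these supports has size at most $\bar m+2m_0+24\log n$ and rank at least $\bar m$.

It follows that every link, of either type, lies in a face of $P$ of dimension at most $2m_0+24\log n$. The faces belonging to consecutive links intersect, so they share an extreme point. By Lemma 1(b), each face has diameter at most

$$\Lambda(2m_0+24\log n)^6\le\Lambda(m_0)^{30},$$

where we used $26+2r\le(2+r)^5$ for $r\ge0$. Multiplying by the number of links proves the theorem. ■

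As an example, let each block be the linear program of a discounted Markov decision process with discount factor at most $\gamma<1$ and unit initial mass at every state. Such a block is nondegenerate, and its positive basic values lie in $[1,n/(1-\gamma)]$ (Ye [18]). If $1/(1-\gamma)$ is polynomial in $n$, any number of these processes coupled by $O(\log n)$ arbitrary resource constraints have a feasible region of polynomial diameter.

## IV. Conclusion

For a bounded linear program, the dimension in the Kalai-Kleitman exponent can be replaced, up to a constant factor in the exponent, by the number of digits in $\rho$. For the block angular programs of Theorems 2 and 3 with polynomially bounded $H$ or $\rho_0$, it can be replaced by the number of linking rows. In these programs, the order of the working basis controls the length of the shortest paths as well as the size of the factorization.

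These results establish that short paths exist. They do not provide a pivot rule. NRS uses both endpoints and maximizes a convex function in Step 3, and its path need not improve the objective at each edge. The distinction may be substantial, since Black [2] has constructed lattice polytopes with small diameter and exponential monotone diameter.

The constants are large and have not been optimized, so the earlier bounds remain better when $\rho$ or $\Delta$ is a polynomial of small degree. The Corollary also includes the right-hand side in $\Delta$, which the bounds in [3] and [5] do not. Three questions remain open here: whether that dependence can be removed, whether the paths can be made monotone, and whether the bound can be reduced to a polynomial in $n$ and $\log\rho$.
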